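\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathcal{B}}

\title{\LARGE \bf A Baum--Welch theory for finite-dimensional open quantum systems:\\ Re-estimation by quantum smoothers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Baum--Welch algorithm turns a classical smoother into a better model. Its proof does not apply to quantum smoothers, which are not posterior probabilities. We construct a Baum auxiliary function for every finite-dimensional quantum instrument with finitely many outcomes. It is computed from one smoothing pass, is concave in the new model, and bounds the gain in log-likelihood from below. It is also optimal: for a positive definite smoothed statistic, a re-estimate is monotone in all experiments, including those with ancillas, if and only if this function is nonnegative. The resulting algorithm reduces to Baum--Welch for hidden Markov models. With a positive pseudocount it converges from every positive definite model. For a single record and a fixed initial model, the number of passes needed for approximate first-order optimality is bounded independently of the record length. For homodyne records, the skew part of the least mean square smoother gives a closed-form monotone update of the Hamiltonian, in the directions spanned by the unobserved coupling operators.
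\end{abstract}

\section{INTRODUCTION}

One of the main uses of a smoother is to identify the model itself. The Baum--Welch algorithm \cite{baum,eagon} runs the smoother of a hidden Markov model and replaces the transition probabilities by smoothed transition frequencies. This step never decreases the likelihood, and it needs neither a step size nor a trial evaluation of the new model. It is a prototype of the expectation--maximization (EM) method \cite{dlr}, and it extends to continuous time \cite{dembo}. The proof applies Jensen's inequality to the posterior law of the hidden path.

Open quantum systems have filters \cite{bouten} and forward--backward smoothers \cite{tsang09,gammelmark,tsang22}, but in general no hidden path. Ohki \cite{ohki} decomposed the least mean square smoother into a symmetric part and a skew part. He noted that the smoother is not positive, and he left the statistical meaning of the skew part open. The imaginary part of a weak value is known to be a logarithmic derivative of a probability \cite{hofmann,dressel}, but a derivative does not control a finite change of the model. A hidden path can be restored by assuming a measurement of the unobserved environment \cite{guevara}. However, reweighting the outcomes of one fixed measurement reaches only a special family of models.

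Accordingly, hidden quantum Markov models \cite{monras} are fitted by general optimization methods \cite{srinivasan,adhikary,markov}, and the lack of closed-form EM updates is pointed out in \cite{ning}. In state tomography, a diluted iteration is monotone for small steps \cite{rehacek}. To our knowledge, no counterpart of Baum's auxiliary function has been given for quantum systems with memory.

Here we construct one. The idea is to let the measurement of the environment depend on the \emph{candidate} model. All the resulting Jensen bounds turn out to be values of one concave function, which is determined by one smoothing pass. The ingredients have a history in other problems. Representing two quantum models by a common classical one is Matsumoto's reverse test \cite{matsumoto}, and a related simulation is used in metrology \cite{dkg}. The matrix function that appears is the relative operator entropy \cite{fujii}. Fang and Fawzi \cite{fang} used it to bound relative entropy, that is, the \emph{expected} log-likelihood ratio, in adaptive channel discrimination. Re-estimation needs a bound for the record actually observed, with the correct first derivative.

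We make three contributions, all in finite dimension. First, we prove a quantum Baum inequality and its converse (Theorem \ref{thm:main}). For positive definite smoothed statistics, they characterize the re-estimates that are monotone in every experiment. Second, we give an algorithm with a pseudocount, prove that it converges, and bound its number of passes (Theorem \ref{thm:alg}). As in the classical case, the guarantee is first-order optimality, not global optimality. Third, we treat homodyne records with a fixed monitored coupling, under a span condition on the unobserved couplings (Theorem \ref{thm:hom}). There the symmetric smoother plays the role of the occupation time, and the skew smoother re-estimates the Hamiltonian.

Section II fixes the model and the smoothed statistic. Section III introduces the auxiliary function. Section IV contains the main result and the algorithm, and Section V deals with homodyne detection.

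\subsection*{Notation}
$\mathcal H$ is a complex Hilbert space of dimension $d<\infty$, and $\ii=\sqrt{-1}$. Operators on $\mathcal H$ carry a hat. They form the Hilbert space $\mathcal L(\mathcal H)$ with $\langle \hat X,\hat Y\rangle=\Tr[\hat X^*\hat Y]$. Operators on other spaces carry no hat. $\|\cdot\|$ and $\|\cdot\|_2$ are the operator norm and the Hilbert--Schmidt norm. $J>0$ means that $J$ is positive definite, and inverses of positive operators are taken on their supports. We put $\log0=-\infty$ and $0\log0=0$.

\section{BASIC DEFINITIONS}

\subsection{Instruments and likelihoods}

An \emph{instrument} with outcomes $y=1,\dots,m$ is a family of maps
\begin{align*}
\Phi_y(\hat\rho)=\sum_a\hat K_{y,a}\hat\rho\hat K_{y,a}^*,\qquad
\sum_{y,a}\hat K_{y,a}^*\hat K_{y,a}=\hat1 .
\end{align*}
Let $\mathcal M=\bigoplus_{y=1}^m\mathcal L(\mathcal H)$ and $D=\dim\mathcal M=md^2$. We identify the instrument with its Choi operator on $\mathcal M$,
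\begin{align*}
J=\bigoplus_yJ_y,\qquad J_y=\sum_a|\hat K_{y,a}\rangle\langle\hat K_{y,a}| .
\end{align*}
The set $\mathcal I$ of instruments consists of the block diagonal $J\ge0$ such that
\begin{align}
\Tr[JM_{\hat\lambda}]=\Tr[\hat\lambda],\quad\forall\hat\lambda\in\mathcal L(\mathcal H),
\label{eq:tp}
\end{align}
where $M_{\hat\lambda}$ maps $\hat K$ to $\hat K\hat\lambda$ in each block. This set is convex and compact, and $\Tr[J]=d$ on it.

An \emph{experiment with $n$ calls} is a finite quantum circuit together with an observed event. The circuit applies the unknown instrument $n\ge1$ times. Its other elements are known, and it may use ancillas and feedback. The probability $P(J)$ of the event is the \emph{likelihood}. The basic example is a \emph{plain record} $y_1,\dots,y_n$ obtained from a known state $\hat\rho_0$:
\begin{align*}
P(J)=\Tr[\Phi_{y_n}\circ\dots\circ\Phi_{y_1}(\hat\rho_0)] .
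\end{align*}
This is the likelihood of a hidden quantum Markov model. We need the following form of the generalized Born rule \cite{chiribella}.

\begin{prop}\label{prop:born}
For every experiment with $n$ calls, there is $W\ge0$ on $\mathcal M^{\otimes n}$ such that
\begin{align}
P(J)=\Tr[WJ^{\otimes n}].
\label{eq:born}
\end{align}
Conversely, for every $W\geq0$, a positive multiple of \eqref{eq:born} is the likelihood of such an experiment.
\end{prop}

\begin{proof}
Fix the outcomes of the calls, a Kraus operator of each known element, and a final basis vector, all compatible with the event. The resulting amplitude is multilinear in the Kraus operators $\hat K_1,\dots,\hat K_n$ of the calls. Hence it equals $\langle w,\hat K_1\otimes\dots\otimes\hat K_n\rangle$ for a vector $w$. Summing squared moduli gives \eqref{eq:born} with $W=\sum|w\rangle\langle w|$.

Conversely, a call on half of a maximally entangled pair prepares the state $J/d$. Prepare $n$ copies and observe an effect proportional to $W$.
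\end{proof}

\subsection{The smoothed statistic}

\begin{defn}
Suppose $P(J)>0$. The \emph{smoothed statistic} at $J$ is the block diagonal operator $S$ on $\mathcal M$ that satisfies
\begin{align*}
\Tr[SV]=\frac{d}{ds}\log\Tr[W(J+sV)^{\otimes n}]\Big|_{s=0}
\end{align*}
for all block diagonal self-adjoint $V$.
\end{defn}

Positivity of $W$ gives $S\ge0$, and homogeneity gives $\Tr[SJ]=n$. To explain the name, take a plain record and define the forward and backward operators by
\begin{align*}
\hat\rho_t=\Phi_{y_t}(\hat\rho_{t-1}),\quad
\hat E_{t-1}=\Phi_{y_t}^*(\hat E_t),\quad \hat E_n=\hat1 .
\end{align*}
Then $P=\Tr[\hat E_t\hat\rho_t]$ for every $t$. Let $\hat X_t$ denote the system operator $\hat X$ at time $t$. For a function $f$ of the record, the quantum expectation of $f\hat X_t$ is the sum of $f\,\Tr[\hat E_t\hat X\hat\rho_t]$ over all records. Hence the least mean square estimate of \cite{ohki} is the weak value
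\begin{align}
\Q(\hat X_t)=\Tr[\hat E_t\hat X\hat\rho_t]/P ;
\label{eq:lms}
\end{align}
see also \cite{tsang22}. For self-adjoint $\hat X$, its symmetric part is $\Q^+=\re\Q$ and its skew part is $\Q^-=\ii\,\mathrm{Im}\,\Q$.

\begin{prop}
For a plain record,
\begin{align}
S_y(\hat K)&=\frac1P\sum_{t:\,y_t=y}\hat E_t\hat K\hat\rho_{t-1},\label{eq:fb}\\
\sum_{t=1}^n\Q(\hat X_t)&=\sum_{y,a}\langle\hat K_{y,a},S_y(\hat X\hat K_{y,a})\rangle .\label{eq:marg}
\end{align}
\end{prop}

\begin{proof}
For each $t$ we have $P=\sum_a\langle\hat K_{y_t,a},\hat E_t\hat K_{y_t,a}\hat\rho_{t-1}\rangle$. The product rule gives \eqref{eq:fb}. Substituting \eqref{eq:fb} and using \eqref{eq:lms} gives \eqref{eq:marg}.
\end{proof}

Thus one forward--backward pass computes $S$ in $O(nd^4)$ operations. Although the smoother is not positive, its time sum is a linear image of the positive operator $S$.

\section{THE AUXILIARY FUNCTION}

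\subsection{Definitions}

Throughout, $J$ is the current instrument and $J'$ is a candidate. Any two instruments have a common system of Kraus operators.

\begin{prop}\label{prop:common}
Let $r=\mathrm{rank}\,J$. There are numbers $a_i\ge0$ and a basis $f_1,\dots,f_D$ of $\mathcal M$, with each $f_i$ in a single block, such that
\begin{align}
J=\sum_{i\le r}|f_i\rangle\langle f_i|,\qquad
J'=\sum_{i\le D}a_i|f_i\rangle\langle f_i| .
\label{eq:common}
\end{align}
The vectors $e_i=J^{-1/2}f_i$, $i\le r$, form an orthonormal basis of the support of $J$. The operator $A=\sum_{i\le r}a_i|e_i\rangle\langle e_i|$ is the largest positive operator on this support with $J^{1/2}AJ^{1/2}\le J'$.
\end{prop}

\begin{proof}
Work block by block and put $N=J+J'$. On the support of $N$, choose an orthonormal eigenbasis $u_i$ of $N^{-1/2}JN^{-1/2}$, with eigenvalues $p_i\in[0,1]$. If $p_i>0$, set $f_i=\sqrt{p_i}N^{1/2}u_i$ and $a_i=(1-p_i)/p_i$. If $p_i=0$, set $f_i=N^{1/2}u_i$ and $a_i=1$. Add a basis of $\ker N$ with $a_i=0$. After renumbering, \eqref{eq:common} holds.

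The $r$ vectors $e_i$ resolve the identity of an $r$-dimensional space, so they are orthonormal. Clearly $J^{1/2}AJ^{1/2}\le J'$. Let $f^i$ be the dual basis, so that $J^{1/2}f^i=e_i$ for $i\le r$. Testing $J^{1/2}A_1J^{1/2}\le J'$ on the span of $f^1,\dots,f^r$ gives $A_1\le A$.
\end{proof}

In particular, $A=A(J')$ does not depend on the choice of basis. The operator $J^{1/2}AJ^{1/2}$ is the shorted operator \cite{anderson} of $J'$ to the support of $J$.

\begin{defn}
The \emph{quantum Baum function} is
\begin{align}
\B(J'|J,S)&=\Tr\big[J^{1/2}SJ^{1/2}\log A(J')\big]\nonumber\\
&=\sum_{i\le r}\langle f_i,Sf_i\rangle\log a_i\ \in[-\infty,\infty).
\label{eq:B}
\end{align}
\end{defn}

If the support of $J'$ lies in that of $J$, for instance if $J>0$, then $A(J')=J^{-1/2}J'J^{-1/2}$.

\subsection{Basic properties}

The basis in the second line of \eqref{eq:B} changes with $J'$. The first line shows that $\B$ is nevertheless well behaved.

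\begin{prop}\label{prop:concave}
$\B(J'|J,S)$ is linear in $S\ge0$, is concave in $J'$, and vanishes at $J'=J$. If $J>0$, its derivative there equals that of $\log P$.
\end{prop}

\begin{proof}
By maximality, $A(J')$ is operator concave in $J'$. For $s>0$, the function $\log(x+s)$ is operator monotone and operator concave \cite[Ch.~V]{bhatia}. Composing the two and letting $s\downarrow0$ proves concavity. Next, $A(J)=1$. If $J>0$, the derivative in a direction $V$ is $\Tr[J^{1/2}SJ^{1/2}J^{-1/2}VJ^{-1/2}]=\Tr[SV]$.
\end{proof}

\section{MAIN RESULT: QUANTUM BAUM--WELCH RE-ESTIMATION}

\subsection{The inequality and its converse}

\begin{thm}\label{thm:main}
Let $J,J'\in\mathcal I$.
\begin{enumerate}
\item For every experiment with $P(J)>0$ and smoothed statistic $S$ at $J$,
\begin{align}
\log P(J')-\log P(J)\ge\B(J'|J,S).
\label{eq:baum}
\end{align}
\item Let $\bar S>0$ be block diagonal with $\Tr[\bar SJ]=1$. Let $\beta_n$ be the infimum of $n^{-1}\log(P(J')/P(J))$ over all experiments with $n$ calls, $P(J)>0$ and $S=n\bar S$. Then
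\begin{align*}
\lim_{n\to\infty}\beta_n=\B(J'|J,\bar S).
\end{align*}
\end{enumerate}
\end{thm}

Part 1) needs no assumption on rank, mixing or the origin of the data. Part 2) says that no better bound per call follows from the smoothed statistic alone.

\begin{proof}
Use the basis of Proposition \ref{prop:common}, and write $[r]=\{1,\dots,r\}$. For a word $x\in[D]^n$, put $f_x=f_{x_1}\otimes\dots\otimes f_{x_n}$ and $a_x=\prod_ta_{x_t}$.

1) Let $w_x=\langle f_x,Wf_x\rangle/P(J)\ge0$. By \eqref{eq:born} and \eqref{eq:common}, $(w_x)_{x\in[r]^n}$ is a probability distribution, and
\begin{align*}
\frac{P(J')}{P(J)}=\sum_{x\in[D]^n}w_xa_x\ge\sum_{x\in[r]^n}w_xa_x .
\end{align*}
Let $n_i(x)$ count the letter $i$ in $x$. For $i\le r$, differentiation in the direction $|f_i\rangle\langle f_i|$ gives
\begin{align*}
\langle f_i,Sf_i\rangle=\sum_{x\in[r]^n}w_xn_i(x).
\end{align*}
Since $\log a_x=\sum_in_i(x)\log a_i$, Jensen's inequality gives \eqref{eq:baum}.

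2) By 1), $\beta_n\ge\B(J'|J,\bar S)$. Fix a real number $b>\B(J'|J,\bar S)$. Consider the affine space of block diagonal self-adjoint $U$ with $\Tr[UJ]=1$. Choose a small simplex in it with $\bar S$ in its interior, such that every vertex satisfies $U>0$ and $\B(J'|J,U)<b$. This is possible by continuity if $a_1,\dots,a_r>0$. Otherwise $\B(J'|J,U)=-\infty$ for every $U>0$.

Let $\Omega_n$ be the set of words $x\in[D]^n$ that have at most one letter outside $[r]$ and satisfy $a_x\le e^{nb}$. Define a linear map $\Pi$ by $\Pi f_x=f_x$ for $x\in\Omega_n$ and $\Pi f_x=0$ otherwise. For a vertex $U$, put
\begin{align*}
W_U=\Pi^*U^{\otimes n}\Pi\ge0,\qquad P_U(\cdot)=\Tr[W_U(\cdot)^{\otimes n}] .
\end{align*}
Set $p_i=\langle f_i,Uf_i\rangle>0$. Then $(p_i)_{i\le r}$ is a probability distribution with $\sum_{i\le r}p_i\log a_i<b$. The number $P_U(J)$ is the probability that $n$ independent letters with this law form a word of $\Omega_n$. By the law of large numbers, $P_U(J)\to1$. Moreover,
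\begin{align}
P_U(J')=\sum_{x\in\Omega_n}a_x\prod_tp_{x_t}\le e^{nb}\Big(1+n\sum_{i>r}p_i\Big).
\label{eq:upper}
\end{align}

Let $S_U$ be the smoothed statistic of $W_U$ at $J$. The set $\Omega_n$ is invariant under permutations of the positions. Hence, for $f_i,f_j$ in the same block,
\begin{align*}
\frac{\langle f_i,S_Uf_j\rangle}{n}
=\frac{\langle f_i,Uf_j\rangle}{P_U(J)}\Pr\big[(i,z),(j,z)\in\Omega_n\big],
\end{align*}
where $z\in[r]^{n-1}$ has independent letters with law $p$. This probability also tends to one, so $S_U/n\to U$.

For large $n$ we can therefore write $\bar S=\sum_U\gamma_US_U/n$ as a convex combination over the vertices. Put $W=\sum_U\gamma_UW_U/P_U(J)$. For this $W$ we have $P(J)=1$ and $S=n\bar S$, and \eqref{eq:upper} gives $P(J')=O(ne^{nb})$. By Proposition \ref{prop:born}, a multiple of $W$ comes from an experiment. Scaling changes neither $S$ nor the likelihood ratio. Thus $\limsup\beta_n\le b$, and the claim follows.
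\end{proof}

\begin{cor}\label{cor:iff}
Let $\bar S$ be as in Theorem \ref{thm:main}. Then $P(J')\ge P(J)$ holds in every experiment with $P(J)>0$ and $S/n=\bar S$ if and only if $\B(J'|J,\bar S)\ge0$.
\end{cor}

\begin{proof}
Sufficiency is part 1) of the theorem. If $\B(J'|J,\bar S)<0$, then $\beta_n<0$ for large $n$ by part 2).
\end{proof}

For example, suppose that $J$ and $J'$ are lossless, with one nonzero Kraus operator for each outcome. If $\hat K_y'$ is not proportional to $\hat K_y$ for some $y$, then $\B(J'|J,\bar S)=-\infty$. No such change, however small, is monotone in every experiment. The algorithm below therefore moves through positive definite instruments.

\subsection{The proposed algorithm}

Fix an experiment whose likelihood is not identically zero. Then $P(J)>0$ whenever $J>0$. Choose an accuracy $0<\varepsilon\le1$ and the \emph{pseudocount} $\kappa=\varepsilon n/D$, and put
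\begin{align*}
F(J)=\log P(J)+\kappa\log\det J .
\end{align*}
For $J>0$, let $\Sigma=J^{1/2}SJ^{1/2}+\kappa1$. By Theorem \ref{thm:main},
\begin{align}
F(J')-F(J)&\ge\B_\kappa(J'),\label{eq:pen}\\
\B_\kappa(J')&:=\Tr\big[\Sigma\log(J^{-1/2}J'J^{-1/2})\big].\nonumber
\end{align}
Up to a constant, $\B_\kappa$ is $\B+\kappa\log\det J'$. It is thus strictly concave on the positive definite instruments and tends to $-\infty$ at the singular ones. We consider two updates.

The \emph{EM update} $J^{\rm EM}$ is the unique maximizer of $\B_\kappa$ on $\mathcal I$. It solves a convex program whose size does not depend on $n$.

The \emph{explicit update} needs only a linear system. Let $\mathcal Z$ be the real space of block diagonal self-adjoint $Z$ for which $J+J^{1/2}ZJ^{1/2}$ satisfies \eqref{eq:tp}. The form $\re\Tr[\Sigma ZZ']$ is an inner product on $\mathcal Z$. Let $Z_*\in\mathcal Z$ be the solution of
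\begin{align}
\re\Tr[\Sigma Z_*Z]=\Tr[\Sigma Z],\quad\forall Z\in\mathcal Z,
\label{eq:newton}
\end{align}
and define the positive definite instrument
\begin{align}
J^{\rm ex}=J+\frac{J^{1/2}Z_*J^{1/2}}{1+\|Z_*\|}.
\label{eq:explicit}
\end{align}

We measure optimality for the unpenalized likelihood by
\begin{align*}
\mathrm{gap}(J)=\frac1n\max_{J'\in\mathcal I}\Tr[S(J'-J)]\ \ge0 .
\end{align*}
The maximum includes instruments of every rank. The equation $\mathrm{gap}(J)=0$ is the first-order condition for maximum likelihood on $\mathcal I$.

\begin{thm}\label{thm:alg}
Let $J_0>0$ be an instrument, and obtain $J_{k+1}$ from $J_k$ by either update.
\begin{enumerate}
\item $F(J_{k+1})\ge F(J_k)$, with equality only if $J_k$ is a critical point of $F$ on $\mathcal I$.
\item Let $\Delta=(\max_{\mathcal I}F-F(J_0))/n$. All but at most $8D^2\Delta/\varepsilon^2$ of the iterates satisfy $\mathrm{gap}(J_k)\le\varepsilon$. For a plain record and $J_0\ge\frac{c}{md}1$ with $c>0$, we have $\Delta\le\log(m/c^2)$ for every $n$.
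\item The sequence converges to a critical point $J_\infty>0$ of $F$, and $\mathrm{gap}(J_\infty)\le\varepsilon$.
\item Take a plain record with diagonal $\hat\rho_0$. Let $J$ be a hidden Markov model, with Kraus operators $\sqrt{p_y(i|j)}\,|i\rangle\langle j|$ and all $p_y(i|j)>0$. Then $J^{\rm EM}$ is the hidden Markov model with
\begin{align}
p'_y(i|j)=\frac{n_y(i,j)+\kappa}{\sum_{y',i'}(n_{y'}(i',j)+\kappa)},
\label{eq:bw}
\end{align}
where $n_y(i,j)$ is the smoothed number of transitions from $j$ to $i$ with output $y$.
\end{enumerate}
\end{thm}

Equation \eqref{eq:bw} is the Baum--Welch formula with pseudocounts, although $\B_\kappa$ is maximized over all quantum instruments. The update \eqref{eq:explicit} is a damped Newton step for $\B_\kappa$, in the spirit of \cite{lange}. The proofs of 2) and 3) adapt the barrier argument of \cite{ye} and the convergence argument of \cite{absil}.

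\begin{proof}
Put $\nu=\Tr[\Sigma]=n(1+\varepsilon)$ and define $\delta\ge0$ by $\delta^2=\Tr[\Sigma Z_*^2]=\Tr[\Sigma Z_*]$. The derivative of $F$ in the direction $J^{1/2}ZJ^{1/2}$ is $\Tr[\Sigma Z]$. By \eqref{eq:newton}, $\delta$ is the norm of this linear functional on $\mathcal Z$. In particular, $\delta=0$ exactly at critical points. Since $\Sigma\ge\kappa1$, we have $\|Z_*\|\le\delta/\sqrt\kappa$.

1) For $|x|\le u<1$,
\begin{align*}
x-\log(1+x)=\int_0^x\frac{t\,dt}{1+t}\le\frac{x^2}{2(1-u)} .
\end{align*}
Apply this to $sZ_*$, with $s=1/(1+\|Z_*\|)$ and $u=1-s$. It gives $\B_\kappa(J^{\rm ex})\ge s\delta^2/2$. Also $\B_\kappa(J^{\rm EM})\ge\B_\kappa(J^{\rm ex})$. By \eqref{eq:pen}, either update satisfies
\begin{align}
F(J_{k+1})-F(J_k)\ge\frac{\delta_k^2}{2(1+\delta_k/\sqrt\kappa)} .
\label{eq:gain}
\end{align}

2) Suppose first that $\delta\le\kappa/\sqrt\nu$. Then
\begin{align*}
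\|\Sigma Z_*\|\le\|\Sigma^{1/2}\|\,\|\Sigma^{1/2}Z_*\|_2\le\sqrt\nu\,\delta\le\kappa,
\end{align*}
so $Y=\kappa1-(\Sigma Z_*+Z_*\Sigma)/2$ is positive. For $J'\in\mathcal I$, put $A=J^{-1/2}J'J^{-1/2}\ge0$. Then $A-1\in\mathcal Z$, and \eqref{eq:newton} yields
\begin{align*}
\Tr[S(J'-J)]&=\Tr[(\Sigma-\kappa1)(A-1)]\\
&=\Tr[Y(1-A)]\le\Tr[Y]\le\kappa D .
\end{align*}
Hence $\mathrm{gap}(J)\le\varepsilon$.

It follows that an iterate with $\mathrm{gap}(J_k)>\varepsilon$ has $\delta_k>\kappa/\sqrt\nu$. The right side of \eqref{eq:gain} increases with $\delta_k$, and $\kappa\le\nu\le2n$. Such an iterate therefore raises $F$ by at least $\kappa^2/(4\nu)\ge\varepsilon^2n/(8D^2)$. The total increase is at most $n\Delta$, which gives the count.

The instrument $J_{\rm u}=\frac1{md}1$ gives every plain record the probability $m^{-n}$. It maximizes the determinant on $\mathcal I$, because the trace is fixed. If $J_0\ge cJ_{\rm u}$, then $c\le1$, and \eqref{eq:born} gives $P(J_0)\ge(c/m)^n$. Using $P\le1$, we obtain
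\begin{align*}
\Delta\le\log(m/c)+\varepsilon\log(1/c)\le\log(m/c^2).
\end{align*}

3) Since $P\le1$, the set $\{F\ge F(J_0)\}$ is a compact set of positive definite instruments. On it, $\delta$ is continuous and comparable to $\|\nabla F\|_2$, where the gradient is taken in the affine space \eqref{eq:tp}. Below, $c_1,c_2,\dots$ are positive constants independent of $k$. By \eqref{eq:gain},
\begin{align}
F(J_{k+1})-F(J_k)\ge c_1\delta_k^2 ,
\label{eq:c1}
\end{align}
and hence $\delta_k\to0$.

Let $Z=J_k^{-1/2}J_{k+1}J_k^{-1/2}-1$. These operators are bounded uniformly in $k$, so $Z-\log(1+Z)\ge c_2Z^2$. Therefore
\begin{align*}
0\le\B_\kappa(J_{k+1})\le\delta_k\sqrt\nu\,\|Z\|_2-c_2\kappa\|Z\|_2^2 ,
\end{align*}
and so $\|J_{k+1}-J_k\|_2\le c_3\delta_k$.

Let $J_\infty$ be an accumulation point, and put $u_k=F(J_\infty)-F(J_k)\downarrow0$. If some $u_k=0$, then $\delta_k=0$ and the sequence is eventually constant. Otherwise we use the {\L}ojasiewicz inequality for the real analytic function $F$ (see \cite{absil}): for some $\theta\in(0,1)$, we have $|F(J_\infty)-F|^\theta\le c_4\|\nabla F\|_2$ in a neighborhood of $J_\infty$. While $J_k$ is in that neighborhood, concavity of $u^{1-\theta}$ and \eqref{eq:c1} give
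\begin{align*}
u_k^{1-\theta}-u_{k+1}^{1-\theta}\ge(1-\theta)\frac{u_k-u_{k+1}}{u_k^\theta}\ge c_5\|J_{k+1}-J_k\|_2 .
\end{align*}
Sum this from an index at which $J_k$ is close enough to $J_\infty$. The sequence then stays in the neighborhood and has finite length, so it converges to $J_\infty$. There $\delta=0$, and the proof of 2) gives $\mathrm{gap}(J_\infty)\le\varepsilon$.

4) All $\hat\rho_t$ and $\hat E_t$ are diagonal, and their entries are the classical forward and backward variables. By \eqref{eq:fb}, $J$ and $\Sigma$ are diagonal in the basis of matrix units, with entries $p_y(i|j)$ and $n_y(i,j)+\kappa$. Let $J'$ be given by \eqref{eq:bw}, and let $\hat\lambda$ be the diagonal operator formed by the denominators there. Then $A=J^{-1/2}J'J^{-1/2}$ commutes with $\Sigma$, and $\Sigma A^{-1}=J^{1/2}M_{\hat\lambda}J^{1/2}$. The derivative of $\B_\kappa$ at $J'$ in a direction $V$ is therefore $\Tr[M_{\hat\lambda}V]$. By \eqref{eq:tp}, it vanishes along $\mathcal I$. Strict concavity gives $J'=J^{\rm EM}$.
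\end{proof}

Singular models are not excluded in the limit of small pseudocounts. Fix $J_0$ and let $\varepsilon\downarrow0$. Part 1) gives $\log P(J_\infty)\ge\log P(J_0)-O(\varepsilon)$, and the gap is continuous where $P>0$. Hence every accumulation point of the limits $J_\infty$ has zero gap and likelihood at least $P(J_0)$. For $\kappa=0$ itself, maximizing $\B$ is still monotone by Theorem \ref{thm:main}, but we do not claim convergence.

\section{HOMODYNE RECORDS AND THE SKEW SMOOTHER}

\subsection{Model}

Consider the continuous-time model of \cite{ohki}, with Hamiltonian $\hat H$ and monitored coupling $\hat L$. Add unobserved couplings $\hat N_1,\dots,\hat N_r$ such that $\hat1,\hat N_1,\dots,\hat N_r$ are linearly independent. Detection loss counts as an unobserved channel. The Lindblad generator is
\begin{align*}
\mathcal G\hat\rho&=\hat G\hat\rho+\hat\rho\hat G^*+\hat L\hat\rho\hat L^*+\sum_a\hat N_a\hat\rho\hat N_a^*,\\
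\hat G&=-\ii\hat H-\tfrac12\hat L^*\hat L-\tfrac12\sum_a\hat N_a^*\hat N_a .
\end{align*}
Put $\mathcal C\hat\rho=\hat L\hat\rho+\hat\rho\hat L^*$. For a homodyne record $(y_t)_{0\le t\le T}$ with $y_0=0$, the unnormalized filter obeys
\begin{align*}
d\hat\rho_t=\mathcal G\hat\rho_t\,dt+\mathcal C\hat\rho_t\,dy_t .
\end{align*}
The likelihood relative to Wiener measure is $P=\Tr[\hat\rho_T]$ \cite{bouten}. As in classical robust filtering \cite{clark}, we write the propagator as $\Phi_{t,s}=e^{y_t\mathcal C}\Psi_{t,s}e^{-y_s\mathcal C}$, where
\begin{align}
\partial_t\Psi_{t,s}=e^{-y_t\mathcal C}(\mathcal G-\tfrac12\mathcal C^2)e^{y_t\mathcal C}\Psi_{t,s},\quad\Psi_{s,s}=1 .
\label{eq:robust}
\end{align}
This defines $P$ for every continuous record. With $\hat E_t=\Phi_{T,t}^*(\hat1)$, the smoother is again \eqref{eq:lms}. Define a row vector $q$ and a matrix $\mathsf S$ by
\begin{align*}
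q_a=\int_0^T\Q(\hat N_{a,t})\,dt,\quad
\mathsf S_{ba}=\int_0^T\frac{\Tr[\hat E_t\hat N_a\hat\rho_t\hat N_b^*]}{P}\,dt .
\end{align*}
Together with $T$, they form the Gram matrix of $\hat1,\hat N_1,\dots,\hat N_r$ for the positive form $\int_0^T\Tr[\hat X^*\hat E_t\hat Y\hat\rho_t]\,dt/P$. Hence $\mathsf S\ge q^*q/T$.

A candidate model has the same $\hat\rho_0$ and $\hat L$, a Hamiltonian $\hat H'$, and an $r\times r$ rate matrix $R>0$. Its generator is
\begin{align}
\mathcal G'\hat\rho&=\mathcal G\hat\rho+\sum_{a,b}(R-1)_{ab}\hat N_a\hat\rho\hat N_b^*+\hat\Lambda\hat\rho+\hat\rho\hat\Lambda^*,\label{eq:cand}\\
\hat\Lambda&=-\ii(\hat H'-\hat H)-\tfrac12\hat V,\nonumber\\
\hat V&=\sum_{a,b}(R-1)_{ab}\hat N_b^*\hat N_a .\nonumber
\end{align}
We impose the \emph{span condition}
\begin{align}
\hat\Lambda=g_0\hat1+\sum_ag_a\hat N_a ,\qquad g_0\in\mathbb C,\ g\in\mathbb C^r .
\label{eq:span}
\end{align}
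It holds for every candidate if the unobserved noise is nondegenerate, that is, if $r=d^2-1$.

\subsection{Re-estimation of rates and Hamiltonians}

Let $\phi(x)=(\log x-x+1)/(x-1)^2$ for $x>0$, with $\phi(1)=-1/2$.

\begin{thm}\label{thm:hom}
Assume \eqref{eq:span}, and let $P'$ be the likelihood of the candidate. For every continuous record, $\log(P'/P)\ge\B_T$, where
\begin{align}
\B_T={}&\Tr[\mathsf S\log R]-\int_0^T\Q^+(\hat V_t)\,dt\nonumber\\
&-2\ii\int_0^T\Q^-\big((\hat H'-\hat H)_t\big)\,dt\nonumber\\
&+2\,\re\big(q(R-1)\phi(R)g\big)+Tg^*\phi(R)g .
\label{eq:BT}
\end{align}
The function $\B_T$ is concave in $(\hat H',R)$ on the set where \eqref{eq:span} holds. It agrees with $\log(P'/P)$ to first order at $(\hat H,1)$.
\end{thm}

All smoothers in \eqref{eq:BT} belong to the current model. The first line has the form known for Markov chains: jump counts multiply the logarithms of the rates, and occupation times multiply the rates. The symmetric smoother supplies the occupation times. The second line contains the skew smoother, and the third line is of second order.

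\begin{proof}
Put $\psi(x)=\log x/(x-1)=1+(x-1)\phi(x)$. The two integrals in \eqref{eq:BT} add up to $2\,\re\int_0^T\Q(\hat\Lambda_t)dt=2\,\re(Tg_0+qg)$. Thus
\begin{align}
\B_T={}&\Tr[\mathsf S\log R]+2T\,\re g_0\nonumber\\
&+2\,\re\big(q\psi(R)g\big)+Tg^*\phi(R)g .
\label{eq:BT2}
\end{align}
We prove the inequality for arbitrary $(R,g_0,g)$ in \eqref{eq:cand} and \eqref{eq:span}, without requiring trace preservation. A unitary mixing of the $\hat N_a$ preserves \eqref{eq:BT2} and makes $R=\mathrm{diag}(b_a)$. By \eqref{eq:robust}, $P'$ is continuous in the parameters, and so is \eqref{eq:BT2}. We may therefore assume that every $b_a\ne1$.

Define the completely positive maps
\begin{align*}
\mathcal J_a\hat\rho=(\hat N_a+z_a)\hat\rho(\hat N_a+z_a)^*,\qquad \bar z_a=\frac{g_a}{b_a-1}.
\end{align*}
Expanding them shows that
\begin{align*}
\mathcal G'&=\mathcal G+\sum_a(b_a-1)\mathcal J_a+\mu,\\
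\mu&=2\,\re g_0-\sum_a\frac{|g_a|^2}{b_a-1}.
\end{align*}
The map $\mathcal G-\frac12\mathcal C^2-\sum_a\mathcal J_a$ has the form $\hat\rho\mapsto\hat K\hat\rho+\hat\rho\hat K^*$. Hence the propagator obtained from \eqref{eq:robust} with $\mathcal G-\sum_a\mathcal J_a$ in place of $\mathcal G$ has a single invertible Kraus operator. Expand the propagator of the candidate around it, as a Dyson series in $\sum_ab_a\mathcal J_a$. Every term is completely positive. Therefore $P'=e^{\mu T}h(b)$, where $h$ is an entire power series with nonnegative coefficients and $h(1,\dots,1)=P>0$. Jensen's inequality gives
\begin{align*}
\log\frac{P'}P\ge\mu T+\sum_a\frac{\partial_ah(1,\dots,1)}{P}\log b_a .
\end{align*}
By Duhamel's formula,
\begin{align*}
\frac{\partial_ah(1,\dots,1)}P&=\frac1P\int_0^T\Tr[\hat E_t\,\mathcal J_a\hat\rho_t]\,dt\\
&=\mathsf S_{aa}+\frac{2\,\re(q_ag_a)}{b_a-1}+\frac{T|g_a|^2}{(b_a-1)^2}.
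\end{align*}
Substitution gives exactly \eqref{eq:BT2}. Both sides of the inequality are smooth and vanish at $(\hat H,1)$, so their first derivatives agree there.

For concavity, use
\begin{align*}
\log x&=\int_0^\infty\Big(\frac1{1+s}-\frac1{x+s}\Big)ds,\\
\psi(x)&=\int_0^\infty\frac{ds}{(1+s)(x+s)},\\
\phi(x)&=-\int_0^\infty\frac{ds}{(1+s)^2(x+s)} .
\end{align*}
With $v_s=q^*-Tg/(1+s)$, these show that $\B_T-2T\,\re g_0$ is the integral over $s>0$ of
\begin{align*}
\frac{\Tr[\mathsf S]}{1+s}-\Tr\Big[\Big(\mathsf S-\frac{q^*q}T\Big)(R+s)^{-1}\Big]-\frac{v_s^*(R+s)^{-1}v_s}{T}.
\end{align*}
The map $(v,R)\mapsto v^*(R+s)^{-1}v$ is jointly convex. Also $\mathsf S\ge q^*q/T$, and $(g_0,g)$ is affine in $(\hat H',R)$. Hence $\B_T$ is concave.
\end{proof}

If only the Hamiltonian is unknown, $\B_T$ can be maximized in closed form.

\begin{cor}\label{cor:skew}
Let $\hat X^j=x_j\hat1+\sum_aC_{aj}\hat N_a$, $j=1,\dots,l$, be self-adjoint, with $\hat1,\hat X^1,\dots,\hat X^l$ linearly independent. Put
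\begin{align*}
\Gamma=\re(C^*C),\qquad v_j=-\frac{2\ii}T\int_0^T\Q^-(\hat X^j_t)\,dt\in\mathbb R ,
\end{align*}
where the real part is taken entrywise. Then, for every continuous record, the update
\begin{align}
\hat H'=\hat H+\sum_j(\Gamma^{-1}v)_j\hat X^j
\label{eq:H}
\end{align}
satisfies $\log(P'/P)\ge\frac T2v^\top\Gamma^{-1}v$. Its fixed points are exactly the critical points of the likelihood in the directions $\hat X^j$.
\end{cor}

\begin{proof}
Linear independence gives $\Gamma>0$. Take $R=1$ and $\hat H'=\hat H+\sum_j\theta_j\hat X^j$, so that $g=-\ii C\theta$. Then \eqref{eq:BT} becomes $T(v^\top\theta-\frac12\theta^\top\Gamma\theta)$, which is maximal at $\theta=\Gamma^{-1}v$. By first-order agreement, $Tv$ is the gradient of the log-likelihood.
\end{proof}

For example, let a nonscalar self-adjoint $\hat X$ be measured with efficiency $\eta<1$. Then $\hat L=\sqrt\eta\hat X$ and $\hat N_1=\sqrt{1-\eta}\hat X$. An unknown force $\theta$ in $\hat H=\hat H_0+\theta\hat X$ is re-estimated by
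\begin{align*}
\theta'=\theta-\frac{2\ii(1-\eta)}T\int_0^T\Q^-(\hat X_t)\,dt ,
\end{align*}
whatever $\hat H_0$ may be.

The span condition cannot simply be dropped. Take a qubit with $\hat L=\hat\sigma_z$, $\hat H=\theta\hat\sigma_y$ and no unobserved channel, starting in the $+1$ eigenstate of $\hat\sigma_z$. Let the record stay at zero and then fall linearly to $-c$ in a short final interval. As that interval shrinks,
\begin{align*}
P\to e^{-2T}\big(e^{-2c}\cos^2\theta T+e^{2c}\sin^2\theta T\big).
\end{align*}
For $\theta=\pi/(2T)$, the limiting state vector is an eigenvector of $\hat E_t$. The limiting time integrals of all smoothers are then independent of $c$. Yet the candidate $\theta'=\pi/T$ has $\log(P'/P)\to-4c$, which is unbounded below.

\section{CONCLUSIONS}

Baum's inequality extends to finite-dimensional quantum instruments, with the relative operator entropy of Choi operators in place of the classical logarithmic ratio. For positive definite smoothed statistics, this is the best bound per call that holds in all experiments. With a pseudocount it yields a convergent algorithm that contains Baum--Welch. For homodyne records that satisfy the span condition, the skew smoother has a direct statistical meaning: its time average, weighted by the unobserved noise, is the re-estimation step \eqref{eq:H} for the Hamiltonian. Convergence without a pseudocount, and re-estimation of the monitored coupling in continuous time, are not settled here.

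\begin{thebibliography}{99}

\bibitem{baum} L. E. Baum, T. Petrie, G. Soules, and N. Weiss, ``A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains,'' \emph{Ann. Math. Statist.}, vol. 41, pp. 164--171, 1970.

\bibitem{eagon} L. E. Baum and J. A. Eagon, ``An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology,'' \emph{Bull. Amer. Math. Soc.}, vol. 73, pp. 360--363, 1967.

\bibitem{dlr} A. P. Dempster, N. M. Laird, and D. B. Rubin, ``Maximum likelihood from incomplete data via the EM algorithm,'' \emph{J. Roy. Statist. Soc. B}, vol. 39, pp. 1--38, 1977.

\bibitem{dembo} A. Dembo and O. Zeitouni, ``Parameter estimation of partially observed continuous time stochastic processes via the EM algorithm,'' \emph{Stochastic Process. Appl.}, vol. 23, pp. 91--113, 1986.

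\bibitem{bouten} L. Bouten, R. van Handel, and M. R. James, ``An introduction to quantum filtering,'' \emph{SIAM J. Control Optim.}, vol. 46, pp. 2199--2241, 2007.

\bibitem{tsang09} M. Tsang, ``Optimal waveform estimation for classical and quantum systems via time-symmetric smoothing,'' \emph{Phys. Rev. A}, vol. 80, 033840, 2009.

\bibitem{gammelmark} S. Gammelmark, B. Julsgaard, and K. M{\o}lmer, ``Past quantum states of a monitored system,'' \emph{Phys. Rev. Lett.}, vol. 111, 160401, 2013.

\bibitem{tsang22} M. Tsang, ``Generalized conditional expectations for quantum retrodiction and smoothing,'' \emph{Phys. Rev. A}, vol. 105, 042213, 2022.

\bibitem{ohki} K. Ohki, ``A smoothing theory for open quantum systems: The least mean square approach,'' arXiv:2112.13330.

\bibitem{hofmann} H. F. Hofmann, ``Uncertainty limits for quantum metrology obtained from the statistics of weak measurements,'' \emph{Phys. Rev. A}, vol. 83, 022106, 2011.

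\bibitem{dressel} J. Dressel and A. N. Jordan, ``Significance of the imaginary part of the weak value,'' \emph{Phys. Rev. A}, vol. 85, 012107, 2012.

\bibitem{guevara} I. Guevara and H. Wiseman, ``Quantum state smoothing,'' \emph{Phys. Rev. Lett.}, vol. 115, 180407, 2015.

\bibitem{monras} A. Monras, A. Beige, and K. Wiesner, ``Hidden quantum Markov models and non-adaptive read-out of many-body states,'' arXiv:1002.2337.

\bibitem{srinivasan} S. Srinivasan, G. Gordon, and B. Boots, ``Learning hidden quantum Markov models,'' arXiv:1710.09016.

\bibitem{adhikary} S. Adhikary, S. Srinivasan, G. Gordon, and B. Boots, ``Expressiveness and learning of hidden quantum Markov models,'' arXiv:1912.02098.

\bibitem{markov} V. Markov, V. Rastunkov, A. Deshmukh, D. Fry, and C. Stefanski, ``Implementation and learning of quantum hidden Markov models,'' arXiv:2212.03796.

\bibitem{ning} N. Ning, ``Robust iterative learning hidden quantum Markov models,'' arXiv:2510.23237.

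\bibitem{rehacek} J. \v{R}eh\'a\v{c}ek, Z. Hradil, E. Knill, and A. I. Lvovsky, ``Diluted maximum-likelihood algorithm for quantum tomography,'' \emph{Phys. Rev. A}, vol. 75, 042108, 2007.

\bibitem{matsumoto} K. Matsumoto, ``A new quantum version of $f$-divergence,'' arXiv:1311.4722.

\bibitem{dkg} R. Demkowicz-Dobrza\'nski, J. Ko{\l}ody\'nski, and M. Gu\c{t}\u{a}, ``The elusive Heisenberg limit in quantum-enhanced metrology,'' \emph{Nat. Commun.}, vol. 3, 1063, 2012.

\bibitem{fujii} J. I. Fujii and E. Kamei, ``Relative operator entropy in noncommutative information theory,'' \emph{Math. Japon.}, vol. 34, pp. 341--348, 1989.

\bibitem{fang} K. Fang and H. Fawzi, ``Geometric R\'enyi divergence and its applications in quantum channel capacities,'' \emph{Commun. Math. Phys.}, vol. 384, pp. 1615--1677, 2021.

\bibitem{chiribella} G. Chiribella, G. M. D'Ariano, and P. Perinotti, ``Theoretical framework for quantum networks,'' \emph{Phys. Rev. A}, vol. 80, 022339, 2009.

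\bibitem{anderson} W. N. Anderson, Jr. and G. E. Trapp, ``Shorted operators. II,'' \emph{SIAM J. Appl. Math.}, vol. 28, pp. 60--71, 1975.

\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{lange} K. Lange, ``A gradient algorithm locally equivalent to the EM algorithm,'' \emph{J. Roy. Statist. Soc. B}, vol. 57, pp. 425--437, 1995.

\bibitem{ye} Y. Ye, ``On the complexity of approximating a KKT point of quadratic programming,'' \emph{Math. Program.}, vol. 80, pp. 195--211, 1998.

\bibitem{absil} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, pp. 531--547, 2005.

\bibitem{clark} J. M. C. Clark, ``The design of robust approximations to the stochastic differential equations of nonlinear filtering,'' in \emph{Communication Systems and Random Process Theory}. Sijthoff \& Noordhoff, 1978, pp. 721--734.

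\end{thebibliography}

\end{document}
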